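# A Tracy–Widom Law for Lag Selection in Matrix Autoregression with Vector Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the null distribution of the likelihood ratio that decides how many lags a matrix autoregression needs. The model has bilinear dynamics on an $M\times N$ grid, vector covariates with functional coefficients, and an unknown Kronecker error covariance. A superfluous lag is a singular point of this model, and the large-sample law of its likelihood ratio involves the unknown dynamics. We prove that this dependence disappears as the grid grows. The likelihood ratios of successive superfluous lags become independent Tracy–Widom variables centered at $(M+N)^2$, although a lag has only $M^2+N^2-1$ parameters. The centering is valid as soon as the series length is large compared with the side of the grid, and it is the sharp minimal penalty for order selection. Consequently AIC is consistent on rectangular grids and exactly critical on square ones, while BIC misses lags that AIC detects. The main tool is a universality theorem for generalized least squares rank-one fits to Gaussian matrices with correlated entries.

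**Keywords:** Matrix Autoregressive Model, Likelihood Ratio Test, Tracy–Widom Law, Information Criteria, Operator Scaling

## 1 Introduction

Many spatio-temporal records are sequences of matrices observed together with a few global indices. Maps of the total electron content of the ionosphere, driven by solar wind and geomagnetic activity, are an example. Sun et al. [2023] forecast such data by Matrix Auto-Regression with Auxiliary Covariates (MARAC):

$$X_t=\sum_{p=1}^{P}A_pX_{t-p}B_p^\top+\sum_{q=1}^{Q}\sum_{i=1}^{d}z_{t-q,i}\,G_{q,i}+E_t. \tag{1}$$

Here $X_t$ is $M\times N$, $z_t\in\mathbb R^d$, and $G_{q,i}$ holds the values of a smooth function on the grid. Every forecast and interpretation rests on a decision about which lags are real. Sun et al. make it by inserting the parameter count of a lag, $M^2+N^2-1$, into AIC and BIC.

Their Table 1 contains a puzzle. On a $5\times5$ grid a lag has 49 parameters. If Wilks' theorem applied, AIC would accept a given superfluous lag with probability $\mathrm P(\chi^2_{49}>98)<10^{-4}$. Yet AIC finds the right $P$ in only 54% to 65% of their runs, with up to 8000 time points.

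Wilks' theorem does not apply, because $A_p$ is unidentified when $B_p=0$. The large-sample limit is instead the value of a nonconvex problem, a rank-one fit to a Gaussian matrix in a metric determined by the unknown dynamics. We show that a Wilks phenomenon nevertheless returns at high resolution. For each superfluous lag $p$, as first $T$ and then the grid grow,

$$\frac{\mathrm{LR}_p-(M+N)^2}{(M+N)(1/M+1/N)^{1/3}}\ \Rightarrow\ \mathrm{TW}_1. \tag{2}$$

The AIC charge per lag is $2(M^2+N^2-1)=(M+N)^2+(N-M)^2-2$. On a square grid it falls inside the fluctuation window of (2).

Three lines of work are relevant. The first concerns autoregression. Chen et al. [2021] and Sun et al. [2023] prove asymptotic normality at nonzero coefficients, which excludes the null hypothesis here. Hsu et al. [2021] and Li and Xiao [2021] select models by information criteria. For unrestricted vector autoregression and multivariate regression, Gonzalo and Pitarakis [2002] and Yanagihara et al. [2015] show that large dimension can make AIC consistent. We know of no earlier pivotal limit or sharp penalty for a matrix lag.

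The second concerns singular likelihood ratios, whose limits are described by tangent cones [Drton, 2009]. When the information matrix of a rank-one parameter is a single Kronecker product, the limit is a largest Wishart eigenvalue, which Johnstone [2001] showed to be Tracy–Widom. Such eigenvalues underlie the rank penalties of Bunea et al. [2011] and the analysis of AIC by Nadler [2010]. Once a true lag is present, the information in (1) is in general not a Kronecker product. The limit is then a weighted rank-one approximation, which is NP-hard in the worst case [Gillis and Glineur, 2011].

The third concerns heterogeneous noise. Landa et al. [2022] rescale the rows and columns of a matrix with independent entries to restore the Marchenko–Pastur law. Ding and Yang [2022] prove Tracy–Widom limits for matrices with a variance profile. These are results about singular values. Our main step shows that the nonconvex fit, with correlated entries, agrees with a singular value to within less than its fluctuations.

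Section 2 defines the statistic, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Method

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For an $MN\times MN$ matrix, let

$$\|\Psi\|_\pi=\inf\Big\{\sum_i\|A_i\|\,\|B_i\|:\ \Psi=\sum_iB_i\otimes A_i\Big\}.$$

This norm is submultiplicative and dominates $\|\cdot\|$. Positive constants $c,C$ may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one. The real Tracy–Widom law is $\mathrm{TW}_1$, with distribution function $F_1$.

### 2.2 Likelihood Ratios in the MARAC Model

In (1) the errors are independent with $\mathrm{vec}(E_t)\sim\mathcal N(0,\Sigma_c\otimes\Sigma_r)$. Each $G_{q,i}$ evaluates a function $g_{q,i}$ from the reproducing kernel Hilbert space $\mathcal H$ of a strictly positive definite kernel. With $r_t$ the vectorized residual of a model of order $P$, the penalized deviance is

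$$\mathrm{Dev}(P)=\inf\Big\{T\log|\Sigma_c\otimes\Sigma_r|+\sum_{t=1}^Tr_t^\top(\Sigma_c\otimes\Sigma_r)^{-1}r_t+T\lambda\sum_{q,i}\|g_{q,i}\|_{\mathcal H}^2\Big\}. \tag{3}$$

The infimum runs over all coefficients and all positive definite $\Sigma_r,\Sigma_c$. The objective is $2T$ times the loss of Sun et al. [2023]. All orders $P\le L$ use the same $T$ responses, and

$$\mathrm{LR}_p=\mathrm{Dev}(p-1)-\mathrm{Dev}(p).$$

The data are stationary, with true order $P_0<L$ and $B_p\otimes A_p\ne0$ for $p\le P_0$. Taking $Q=0$ gives the plain matrix autoregression.

## 3 Theoretical Analysis

### 3.1 Null Distribution of the Likelihood Ratio

Let $\Sigma=\Sigma_c\otimes\Sigma_r$ be the true covariance. Define the whitened coefficients

$$\Phi_p=\Sigma^{-1/2}(B_p\otimes A_p)\Sigma^{1/2},\qquad \bar G_{q,i}=\Sigma_r^{-1/2}G_{q,i}\Sigma_c^{-1/2}.$$

The impulse responses are $\Psi_0=I$ and $\Psi_h=\sum_{p\le h}\Phi_p\Psi_{h-p}$.

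**Assumption 3.1.1.** *The integers $L,Q,d$ and constants $K$ and $\rho<1$ are fixed, and:*

1. *$M\le N\le KM$;*
2. *$\|\Psi_h\|_\pi\le K\rho^h$ for all $h$;*
3. *$z_t$ is a fixed, centered, stable Gaussian vector autoregression with nonsingular innovations, independent of the errors, and $\|\bar G_{q,i}\|_*\le K$.*

For $P_0=1$, condition 2 is ordinary uniform stability, $\|\Phi_1^h\|\le K\rho^h$. In general it holds if $\sum_p\|\Phi_p\|$ stays below a constant less than one. No sparsity, low rank or commutativity is assumed, and no bound is placed on the condition number of $\Sigma$.

**Theorem 3.1.2 (Tracy–Widom Law).** *Let Assumption 3.1.1 hold and $\lambda=o(T^{-1/2})$. For each grid, $(\mathrm{LR}_p)_{P_0<p\le L}$ converges in law as $T\to\infty$ to a vector $(\mathrm{LR}_p^\infty)$. As $N\to\infty$, the variables*

$$\frac{\mathrm{LR}^\infty_p-(M+N)^2}{\varsigma},\qquad \varsigma=(M+N)(1/M+1/N)^{1/3},$$

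*converge jointly to independent $\mathrm{TW}_1$ variables.*

A test can therefore be calibrated from the grid size alone. The usual test with $M^2+N^2-1$ degrees of freedom has size tending to one.

The bound on $\bar G_{q,i}$ compares the covariate effects with the noise. It holds on all grids if $g_{q,i}$ is an absolutely convergent sum of products from the Hilbert spaces of the row and column noise kernels. It fails for a fixed smooth effect under spatially white noise. For Theorem 3.1.2 this can be remedied by fitting more covariate lags. If $Q_0$ is the true covariate order, the proof allows $Q$ to grow with $N$ and needs only $\rho^{Q-Q_0}\|\bar G_{q,i}\|_*\le K$.

At high resolution, $T$ is usually far smaller than $MN$. The centering survives in that regime.

**Theorem 3.1.3 (Short Series).** *Let Assumption 3.1.1 hold and let $N,T\to\infty$ with*

$$T/N\to\infty,\qquad \min_{p\le P_0}T\|\Phi_p\|_{\mathrm F}^2/N^2\to\infty,\qquad T\lambda\sum_{q,i}\|g_{q,i}\|^2_{\mathcal H}=o(N^2).$$

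*Then $\mathrm{LR}_p/(M+N)^2\to1$ in probability for $P_0<p\le L$.*

The order $N$ in the first condition cannot be lowered. If $T\le N$, one can take $A_1=I$ and choose $B_1$ to fit the first row of every response exactly. Sending that row's variance to zero gives $\mathrm{Dev}(1)=-\infty$.

### 3.2 Lag Selection with Information Criteria

Let $\widehat P$ minimize $\mathrm{Dev}(P)+\kappa P$ over $0\le P\le L$. AIC has $\kappa=2(M^2+N^2-1)$ and BIC has $\kappa=(M^2+N^2-1)\log T$. For $\lambda=0$ these are the criteria of Sun et al. [2023] at a fixed $Q$. For $\lambda>0$ we keep the functional penalty in the deviance. Put $\vartheta=T\|\Phi_{P_0}\|_{\mathrm F}^2$, with $\vartheta=\infty$ if $P_0=0$.

**Corollary 3.2.1.** *Under the conditions of Theorem 3.1.3, the following hold w.h.p. for any fixed $\epsilon>0$.*

1. *If $\kappa\le(1-\epsilon)(M+N)^2$, then $\widehat P=L$.*
2. *If $\kappa\ge(1+\epsilon)(M+N)^2$ and $\kappa=o(\vartheta)$, then $\widehat P=P_0$. This covers AIC whenever $\limsup M/N<1$.*
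3. *If $\vartheta=o(N^2\log T)$, then BIC gives $\widehat P<P_0$.*

*In the iterated limit of Theorem 3.1.2, suppose $(N-M)^2/\varsigma\to c_0\in[0,\infty]$. Then the probability that AIC selects $P_0$ tends to*

$$\mathrm P\big(\xi_1+\dots+\xi_j<jc_0\ \text{ for all } j\le L-P_0\big),$$

*where the $\xi_j$ are independent $\mathrm{TW}_1$ variables. In this limit AIC is consistent if and only if $(N-M)/N^{1/3}\to\infty$.*

Thus $(M+N)^2$ is the minimal penalty in the sense of Birgé and Massart [2007]. On large square grids AIC overfits with probability at least $1-F_1(0)\approx0.17$. This accounts qualitatively for the puzzle above, although we do not claim numerical accuracy on a $5\times5$ grid.

### 3.3 Rank-One Fits to Correlated Gaussian Noise

Both theorems rest on a statement that does not involve time series. In the application $m=M^2$ and $n=N^2$.

**Definition 3.3.1.** Let $m\le n\le Km$, and let $Z_1,\dots,Z_k$ be centered, jointly Gaussian $m\times n$ matrices. For $a=(a_p)\in\mathbb R^{km}$ and $b=(b_p)\in\mathbb R^{kn}$, put

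$$q(a,b)=\mathrm{Var}\Big(\sum_pa_p^\top Z_pb_p\Big),\qquad \Lambda=\sup_{a,b}\Big\{2\sum_pa_p^\top Z_pb_p-q(a,b)\Big\}. \tag{4}$$

The family is *regular* if:

- **(G1)** the covariance matrix of its $kmn$ entries has eigenvalues in $[1/K,K]$;
- **(G2)** $q(a,b)=\sum_jc_j(a^\top R_ja)(b^\top C_jb)$, with symmetric $R_j,C_j$ of norm at most one and $\sum_j|c_j|\le K$.

**Theorem 3.3.2 (Universality).** *Consider regular families with $k,K$ fixed and $n\to\infty$. Each $Z_p$ can be multiplied on both sides by deterministic matrices, depending only on its own law, so that the resulting matrices $\widetilde Z_p$ satisfy*

$$\Lambda=\sum_{p=1}^k\|\widetilde Z_p\|^2+o_P(n^{1/3}). \tag{5}$$

*After centering by $(\sqrt m+\sqrt n)^2$ and dividing by $(\sqrt m+\sqrt n)(m^{-1/2}+n^{-1/2})^{1/3}$, the summands converge to independent $\mathrm{TW}_1$ variables.*

Appendix A obtains the leading term by operator scaling and a free probability inequality. The difficulty in (5) is that a fit can gain by moving toward directions of small variance $q$. Appendix B shows that singular vectors near the spectral edge favor no such direction. Appendix C shows that leaving the edge costs more than it gains.

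## 4 Conclusion

A superfluous lag in a large matrix autoregression lowers the deviance by $(M+N)^2$, with Tracy–Widom fluctuations that do not depend on the true dynamics. This gives a pivotal test and the exact boundary between overfitting and consistent selection.

Three restrictions remain. The fluctuation law is proved with $T\to\infty$ first, and for short series we obtain only its leading term. The data are Gaussian. Finally, the results concern the infimum in (3), and we do not prove that cyclic minimization from a random start attains it.

## A Proof of Theorem 3.3.2: The Leading Term

### A.1 Scaling

We first apply operator scaling [Gurvits, 2004, Georgiou and Pavon, 2015]. Given $\Omega_1\succeq0$ of unit trace, put $\Omega_2=(\mathbb EZ_p^\top\Omega_1Z_p)^{-1}$, and map $\Omega_1$ to the unit-trace multiple of $(\mathbb EZ_p\Omega_2Z_p^\top)^{-1}$. Brouwer's theorem gives a fixed point. Taking traces shows that $\widetilde Z_p=\sqrt m\,\Omega_1^{1/2}Z_p\Omega_2^{1/2}$ satisfies

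$$\mathbb E\widetilde Z_p\widetilde Z_p^\top=nI,\qquad \mathbb E\widetilde Z_p^\top\widetilde Z_p=mI. \tag{6}$$

By (G1), $m\Omega_1$ and $\Omega_2$ have eigenvalues in $[c,C]$. Absorbing the scaling into $a_p,b_p$ preserves $\Lambda$ and only changes $K$. We therefore assume (6) and drop the tildes.

Put $\sigma=\sqrt m+\sqrt n$, $\alpha=\sqrt m/\sigma$ and $\beta=\sqrt n/\sigma$. Let $Z=\mathrm{diag}(Z_p)$, $Y=Z/\sigma$, $\nu_p=\|Y_p\|$, and

$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

The matrix $H$ acts on $x=(a,b)$ and is a direct sum of matrices $H_p$ acting on $x_p=(a_p,b_p)$. Then $\Lambda=\sigma^2\max f$, where $f(x)=x^\top Hx-q(a,b)$. We may take $|a_p|=|b_p|$ when maximizing.

On symmetric matrices of size $km$ use $\langle W_1,W_2\rangle=\mathrm{tr}(W_1W_2)/m$. On size $kn$ divide by $n$ instead. Write $\|\cdot\|_2$ for these norms. Let $I_p$ project on block $p$, and call a matrix *centered* if it is orthogonal to every $I_p$. The maps

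$$\mathcal L(W)=\mathbb EZ^\top WZ/m,\qquad \mathcal L^*(W')=\mathbb EZW'Z^\top/n$$

are adjoint. By (6) they send $I_p$ to $I_p$, so they preserve centering.

By (G1) we can write $Z_p=Z_p'+Z_p''$. Here the $Z_p''$ have independent $\mathcal N(0,\gamma)$ entries, $\gamma\in(0,1/2)$ is a constant, and $Z'$ is an independent Gaussian family. Put $\gamma'=1-\gamma$. On centered matrices $Z''$ contributes nothing to $\mathcal L$. The contribution of $Z'$ is $\gamma'$ times a unital completely positive map with unital adjoint. Hence **$\mathcal L$ and $\mathcal L^*$ contract centered matrices by the factor $\gamma'$**, in both $\|\cdot\|$ and $\|\cdot\|_2$.

Since $q=\langle maa^\top,\mathcal L^*(nbb^\top)\rangle$, centering the matrices in (G2) and renaming gives

$$q=\sum_p|a_p|^2|b_p|^2+q^\circ,\qquad q^\circ=\sum_jc_j(a^\top R_ja)(b^\top C_jb). \tag{7}$$

The $R_j,C_j$ are now centered with norm at most one, and $\sum|c_j|\le C$. By Carathéodory's theorem, $O(n^4)$ terms suffice. Define

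$$U=n\mathcal L^*(bb^\top)=\sum_p|b_p|^2I_p+u,\qquad u=\sum_jc_j(b^\top C_jb)R_j,$$

$$V=m\mathcal L(aa^\top)=\sum_p|a_p|^2I_p+v,\qquad v=\sum_jc_j(a^\top R_ja)C_j.$$

Then $q=a^\top Ua=b^\top Vb$ and $q^\circ=a^\top ua=b^\top vb$. Put

$$\delta(x)=\max_j\max(|a^\top R_ja|,|b^\top C_jb|).$$

A matrix is *admissible* if it is a combination of the $R_j$ and $I_p$, or of the $C_j$ and $I_p$, with absolute coefficient sum at most an arbitrary fixed constant. By (7), $\mathcal L$ and $\mathcal L^*$ send matrices of bounded norm to admissible ones.

### A.2 A Uniform Quadratic Bound

**Lemma A.2.1.** *With $\epsilon_n=n^{-1/5}$, w.h.p., for all $x$ and all admissible $J,J'\succeq cI$,*

$$x^\top Hx\le\alpha\{a^\top Ja+\langle J^{-1},U\rangle\}+\beta\{b^\top J'b+\langle J'^{-1},V\rangle\}+\epsilon_n|x|^2. \tag{8}$$

*Proof.* The covariance of the entries of $H$ has norm $O(1/n)$. Theorem 2.1 and Lemma 2.4 of Bandeira et al. [2023], the latter due to Lehner [1999], therefore give the following. For deterministic $\Omega\succ0$, with probability at least $1-e^{-t^2}$,

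$$H\preceq\Omega^{-1}+\mathbb EH\Omega H+C\big(n^{-1/4}\log^{3/4}n+tn^{-1/2}\big)I.$$

The choice $\Omega^{-1}=\mathrm{diag}(\alpha J,\beta J')$ yields the quadratic form in (8).

For uniformity we use Maurey's sampling argument. By the matrix Hoeffding inequality, an admissible matrix is within $\epsilon$ in operator norm of an average of $C\epsilon^{-2}\log n$ signed, scaled generators. Admissible matrices thus have an $\epsilon$-net of log-cardinality $C\epsilon^{-2}\log^2n$. Take $\epsilon=n^{-1/4}$ and $t=Cn^{1/4}\log n$. The bound is Lipschitz in $J,J'$, which completes the proof. □

For centered admissible $W,W'$, define

$$D=\mathrm{diag}(\alpha W-\beta\mathcal L^*W',\ \beta W'-\alpha\mathcal LW).$$

Equivalently,

$$x^\top Dx=\alpha(a^\top Wa-\langle W,u\rangle)+\beta(b^\top W'b-\langle W',v\rangle).$$

Take $J=I-\theta W$ and $J'=I-\theta W'$ in (8) and expand the inverses. For bounded $x$ and small $|\theta|$ this gives

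$$\theta\,x^\top Dx\le x^\top(I-H)x+\theta^2\{\alpha\langle W^2,U\rangle+\beta\langle W'^2,V\rangle\}+C(|\theta|^3+\epsilon_n). \tag{9}$$

The matrix $R_j\oplus0$ is such a $D$. Indeed, take $W=\alpha^{-1}\sum_{i\ge0}(\mathcal L^*\mathcal L)^iR_j$ and $W'=(\alpha/\beta)\mathcal LW$, which are admissible by contraction. The same holds for $0\oplus C_j$.

**Lemma A.2.2.** *Let $Y$ be any block-diagonal matrix, Gaussian or not, that satisfies (8) with some $\epsilon_n\to0$. Then $\max f\le k+o(1)$, and the maximum subject to $x_p=0$ is at most $k-1+o(1)$. If also every $\nu_p\ge1-o(1)$, then $\max f=k+o(1)$.*

*Proof.* Taking $J,J'$ to be identities gives $\|H\|\le1+o(1)$. Since $q\ge c\sum|a_p|^2|b_p|^2$, maximizers with $|a_p|=|b_p|$ are bounded.

At such a point take $J=U+\epsilon I$ and $J'=V+\epsilon I$. Both inner products in (8) are at most $k$, and at most $k-1$ if $x_p=0$. As $\alpha+\beta=1$, we get $f\le k+C\epsilon+o(1)$, with $k-1$ in the second case. Let $\epsilon\downarrow0$.

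For the lower bound let $a_p,b_p$ be leading unit singular vectors of $Y_p$. Then $x^\top(I-H)x=o(1)$, so (9) gives $\delta(x)=o(1)$. Hence $q=k+o(1)$ and $f=k+o(1)$. □

## B Proof of Theorem 3.3.2: The Spectral Edge

Define $Y',Y'',H'$ from $Z',Z''$ as before. Theorem 2.8 of Bandeira et al. [2023] places $\mathbb E(z-H_p')^{-1}$ within $Cn^{-1}(\mathrm{Im}\,z)^{-5}$, in operator norm, of the solution of the matrix Dyson equation. By (6) that solution is scalar on its two diagonal blocks and is the same as for independent entries of variance $\gamma'/\sigma^2$.

The Helffer–Sjöstrand formula and Gaussian concentration now give, for smooth $\varphi$ and deterministic $\|D\|\le1$,

$$|\mathrm{tr}\,D\varphi(H_p')-\mathrm{tr}\,D\varphi_0|\le n^{1/10} \tag{10}$$

with probability at least $1-e^{-cn^{1/5}}$. Here $\varphi_0$ is block scalar and given by the Marchenko–Pastur law. The bound in the proof of Lemma A.2.1 also gives $\|Y_p'\|^2\le\gamma'+o(1)$ w.h.p. By a net, (10) holds simultaneously for polynomially many $D$ and for smooth compact finite-dimensional families of $\varphi$. We condition on $Y'$ in these events.

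### B.1 Singular Values

**Lemma B.1.1.** *The variables $\|Z_p\|^2$ have the joint limit stated in Theorem 3.3.2. In particular $\nu_p=1+O_P(n^{-2/3})$. Moreover, w.h.p.,*

$$\mathrm{tr}\{(H-I)^2+s^2I\}^{-1}\le Cns^{-1/2}\qquad(n^{-1/2}\le s\le1). \tag{11}$$

*Proof.* Passing to a subsequence, let $y=m/n$ converge. We use Theorems 2.1 and 2.2 of Zhang and Pan [2020]. Let $R$ be a deterministic $m\times n$ matrix and let $X$ have independent $\mathcal N(0,1/n)$ entries. Put

$$g(w)=m^{-1}\mathrm{tr}(RR^\top-w)^{-1},\qquad \phi(w)=w(1-yg)^2+(1-y)(1-yg).$$

Suppose the largest critical point $w_*$ of $\phi$ exceeds $\|R\|^2$ by a constant. Then

$$\gamma_0n^{2/3}\{\|R+X\|^2-\phi(w_*)\}\Rightarrow\mathrm{TW}_1,$$

where $\gamma_0$ is a continuous function of $y$, $w_*$ and the values of $g,g',g''$ at $w_*$. Near the edge, the empirical Stieltjes transform is within $n^{\epsilon-1}/\mathrm{Im}\,z$ of that of a law with a square-root edge.

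Take $R=Z_p'/\sqrt{\gamma n}$ and $r=\gamma'/\gamma$. Write $w_r(t)=(1+rt)(1+ryt)/t$ for $0<t<1/(r\sqrt y)$. For the Marchenko–Pastur law, $g(w_r(t))=-t/(1+ryt)$, and substitution gives $\phi(w_r(t))=w_{r+1}(t)$. The unique critical point $t=1/((r+1)\sqrt y)$ is nondegenerate and interior.

By (10) and Cauchy's estimates, the hypothesis therefore holds for $R$. Also $\phi(w_*)$ is within $O(n^{-9/10})$ of its Marchenko–Pastur value, and $\gamma_0$ has the same limit as when $Z_p$ has independent standard entries. In that case the constants are those of Johnstone [2001]. Given $Z'$, the $Z_p$ are independent, which proves the joint limit. The local law at distance $s$ above the edge gives (11). □

### B.2 Singular Vectors

Let $\Pi_s$ be the spectral projection of $H$ on $[1-s,\infty)$. The next lemma is a weak form of eigenstate thermalization, known for Wigner matrices from Cipolloni et al. [2021]. We prove it by a different method.

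**Lemma B.2.1.** *W.h.p., for all dyadic $s\in[n^{-1/2},n^{-1/20}]$ and all $D\in\{R_j\oplus0,\ 0\oplus C_j\}$,*

$$\|\Pi_sD\Pi_s\|\le n^{1/100}s^{3/4}.$$

*Proof.* Attach to each block the five quadratic forms

$$\mathbf t(x_p)=\big(|a_p|^2,\ |b_p|^2,\ a_p^\top Y_p'b_p,\ |Y_p'b_p|^2,\ |Y_p'^\top a_p|^2\big).$$

**Step 1: approximate eigenvectors have prescribed statistics.** We localize by Gaussian comparison, as in Thrampoulidis et al. [2015]. Fix $p$ and suppress it. Put

$$\Xi=\mathrm{diag}\big((\alpha+\gamma'\beta)I,\ (\beta+\gamma'\alpha)I\big)-H'.$$

Since $(\alpha+\gamma'\beta)(\beta+\gamma'\alpha)-\gamma'=\gamma^2\alpha\beta$, we have $\Xi\succeq cI$. By (10) and the Marchenko–Pastur equation, the diagonal blocks of $\Xi^{-1}$ have normalized traces $1/\alpha+o(1)$ and $1/\beta+o(1)$. Thus $\mathrm{tr}\,\Xi^{-1}=\sigma^2(1+o(1))$.

Let $\xi\sim\mathcal N(0,\gamma\sigma^{-2}I)$, $x_*=\Xi^{-1}\xi$ and $\mathbf t_*=\mathbb E\mathbf t(x_*)$. For unit $a,b$,

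$$a^\top Y'b+\xi^\top x=\tfrac12(1+\gamma')+\tfrac12\xi^\top\Xi^{-1}\xi-\tfrac12(x-x_*)^\top\Xi(x-x_*).$$

The first two terms have total mean $1+o(1)$, and $\mathbf t(x_*)$ concentrates at $\mathbf t_*$. So the expected maximum of the left side over $\{|\mathbf t(x)-\mathbf t_*|\ge\epsilon\}$ is at most $1-c\epsilon^2+o(1)$.

By the Sudakov–Fernique inequality the same bound holds for $a^\top(Y'+Y'')b$, and Gaussian concentration makes it hold w.h.p. Consequently, for any fixed $\epsilon_0>0$, every $x_p$ with $|(H_p-I)x_p|=o(|x_p|)$ satisfies

$$\big|2\mathbf t(x_p)/|x_p|^2-\mathbf t_*\big|\le\epsilon_0. \tag{12}$$

**Step 2: concentration given the statistics.** For $\ell>0$, let $\mathcal A$ consist of the $x$ whose blocks all satisfy (12) and $\ell/3\le|x_p|\le2\ell$. Put

$$\mathcal B=\{x\in\mathcal A:\ |x^\top Dx|>\tau\ell^2\},\qquad n^{-1/2}\le\tau\le c.$$

We claim that, for small $\epsilon_0$, every probability density depending only on $(\mathbf t(x_p))_p$ satisfies

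$$\mathrm P(\mathcal B)\le Ce^{-cn\tau^2}. \tag{13}$$

The conditional law of $x$ given the statistics is the same for all such densities. We may therefore compute it under a convenient Gaussian.

The matrices of the five forms have a uniformly nondegenerate Gram matrix for $\mathrm{tr}(\cdot\,\cdot)/n$, because the Marchenko–Pastur law has positive variance. Their span contains $\Xi^2$, and hence the precision matrix of $x_*$. For $\Omega$ in this span, consider the mean of $\mathbf t$ under $\mathcal N(0,\Omega^{-1}/n)$. Near the precision of $x_*$, this map has uniformly invertible Jacobian and bounded second derivatives. Its image thus covers a fixed ball around $\mathbf t_*$.

Given values of the statistics attained on $\mathcal A$, we can therefore choose a Gaussian with independent blocks, with density a function of the statistics, under which these values are the means. Its covariance eigenvalues are of order $\ell^2/n$. The diagonal blocks of its covariance are rational functions of $Y_p'Y_p'^\top$ and $Y_p'^\top Y_p'$ with poles away from the spectrum. Since $D$ is centered, (10) gives, for small $|\theta|$,

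$$\mathbb E\exp(\theta n\,x^\top Dx/\ell^2)\le\exp(C|\theta|n^{1/10}+Cn\theta^2).$$

Conditioning on the statistics multiplies this expectation by a ratio of their densities at the given values. The numerator is taken under the exponentially tilted Gaussian and the denominator under the original one.

Scale the statistics by $\sqrt n/\ell^2$. Under both laws, their characteristic function at $\zeta$ is at most $(1+c|\zeta|^2/n)^{-cn}$ in modulus. Indeed, every unit combination of the matrices has bounded norm and squared Frobenius norm at least $cn$, so it has $cn$ eigenvalues bounded away from zero. Fourier inversion shows that both densities are continuous and bounded. Dominated convergence gives a local central limit theorem, so the denominator, a density evaluated at its mean, is at least $c$. The ratio is therefore bounded, and Chernoff's inequality proves (13).

**Step 3: a Gaussian measure attached to $H$.** Put

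$$w(x,H)=\exp\{-\tfrac12|(H-I)x|^2-\tfrac12s^2|x|^2\},\qquad \mathcal Z(H)=\int w\,dx.$$

Let $\mu_H$ be the Gaussian measure with density $w/\mathcal Z(H)$.

Given $x$, split $Y''=Y^\perp+Y^\parallel$, where $Y_p^\perp$ is the compression of $Y_p''$ to the orthogonal complements of $a_p$ and $b_p$. The two parts are independent, $Y^\parallel$ has rank at most $2k$, and $w$ does not involve $Y^\perp$. Choose $C_0$ so that $\|Y''\|\le C_0$ except with exponentially small probability. Define

$$\bar w(x)=\mathbb E\big[w(x,H)\,1\{\|Y^\parallel\|\le2C_0\}\big],\qquad \bar{\mathcal Z}=\int\bar w\,dx.$$

By rotation invariance, $\bar w$ depends only on the Gram matrices of the pairs $(a_p,Y_p'b_p)$ and $(b_p,Y_p'^\top a_p)$. These are the five statistics, so (13) applies to $\bar w/\bar{\mathcal Z}$.

We compare the normalizing constants by planting [Achlioptas and Coja-Oghlan, 2008]. Draw $(x,Y'')$ with density $w\,1\{\|Y^\parallel\|\le2C_0\}/\bar{\mathcal Z}$, relative to Lebesgue measure times the law of $Y''$. The marginal density of $Y''$ is at most $\mathcal Z(H)/\bar{\mathcal Z}$. Hence $\mathcal Z(H)\ge\bar{\mathcal Z}/n$ with planted probability at least $1-1/n$.

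Now replace $Y^\parallel$ by a fresh copy. The resulting matrix $\widehat H$ has the original law, and $\widehat H-H$ has rank at most $8k$. Except with exponentially small probability, both matrices have bounded norm. We have

$$\log\mathcal Z(H)=\text{const}-\tfrac12\,\mathrm{tr}\log\{(H-I)^2+s^2I\},$$

and the function inside the trace has total variation $O(\log n)$ on bounded intervals. Eigenvalue interlacing thus gives $\mathcal Z(\widehat H)\ge n^{-C}\mathcal Z(H)$.

Under the original law, the event $\{\|Y''\|\le C_0,\ \mathcal Z(H)\ge n^{-C}\bar{\mathcal Z}\}$ therefore has probability $1-O(1/n)$. Writing $\mathbb E'$ for expectation restricted to this event,

$$\mathbb E'\mu_H(\mathcal B)\le n^C\int_{\mathcal B}\bar w/\bar{\mathcal Z}\le n^Ce^{-cn\tau^2}. \tag{14}$$

**Step 4: from measure to norm.** Take $\ell^2=n^{1+1/100}s^{-1/2}$ and $\tau=n^{1/100}s^{3/4}/8$. Suppose $\|\Pi_sD\Pi_s\|>8\tau$. Then the range of $\Pi_s$ contains $h$ with $|h|=\ell/2$ and $|h^\top Dh|>2\tau\ell^2$. Let the blocks of $h_0$ be leading eigenvectors of the $H_p$, each of length $\ell$.

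Under $\mu_H$, (11) gives $\mathbb E|x|^2=o(\ell^2)$. Also $\mathbb E|(H-I)x|^2\le Cn=o(\ell^2)$. By Step 1, the three points $x+h_0+jh$, $j\in\{-1,0,1\}$, lie in $\mathcal A$ with $\mu_H$-probability $1-o(1)$. The second difference of the form $D$ along them is $2h^\top Dh$, so at least one lies in $\mathcal B$.

Some translate $\mathcal B-h_0-jh$ therefore has measure at least $1/4$. The shift has squared Cameron–Martin norm at most $Cs^2\ell^2$. By the Cauchy–Schwarz inequality, $\mu_H(\mathcal B)\ge e^{-Cs^2\ell^2}/16$.

Since $s^2\ell^2=o(n\tau^2)$ and $n\tau^2\ge cn^{1/4}$, (14) and Markov's inequality bound the probability of this outcome by $e^{-cn^{1/4}}$, on good events that do not depend on $D$. A union bound over $s$ and $D$ completes the proof. □

## C Proof of Theorem 3.3.2: Completion

It remains to prove (5). We work on the events above and define

$$\mathcal E(x)=\sum_px_p^\top(\nu_pI-H_p)x_p\ \ge0.$$

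For $|a_p|=|b_p|$, (7) gives

$$f(x)=\sum_p\nu_p^2-\sum_p(|a_p|^2-\nu_p)^2-\mathcal E(x)-q^\circ. \tag{15}$$

**Step 1: locating a maximizer.** Let $x$ be a maximizer with $|a_p|=|b_p|$. By Lemma A.2.2, $f(x)=k+o(1)$. Setting $x_p=0$ changes $f$ by $O(|a_p|^2)$ but lowers it to at most $k-1+o(1)$. Hence $|a_p|\ge c$, and $U,V\succeq cI$ by (G1).

Apply (8) with $J=U+\theta W$ and $J'=V$, where $W$ is any $R_j$ or $I_p$. This gives

$$k-o(1)\le k+\alpha\theta\{a^\top Wa-\langle W,U^{-1}\rangle\}+C\theta^2.$$

Thus $a^\top Wa=\langle W,U^{-1}\rangle+o(1)$ uniformly in $W$, and likewise for $b$. In operator norm,

$$V=\mathcal L(U^{-1})+o(1),\qquad U=\mathcal L^*(V^{-1})+o(1).$$

The inequality $\mathcal L(\Omega)^{-1}\preceq\mathcal L(\Omega^{-1})$ for unital positive maps [Choi, 1974] yields $V^{-1}\preceq\mathcal L\mathcal L^*(V^{-1})+o(1)I$. Pairing with $V^{-1}$ gives

$$\|V^{-1}\|_2^2\le\|\mathcal L^*(V^{-1})\|_2^2+o(1).$$

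By contraction, the centered part of $V^{-1}$ is $o(1)$ in $\|\cdot\|_2$. The same holds for $U^{-1}$. Therefore $\delta(x)=o(1)$ and $|a_p|^2=|b_p|^{-2}+o(1)$. With (15) we conclude that

$$U=I+o(1),\qquad V=I+o(1),\qquad\mathcal E(x)=o(1). \tag{16}$$

**Step 2: removing the error in (9).** Let $x$ be any vector satisfying (16). For centered admissible $W,W'$, put $\chi=\alpha\|W\|_2^2+\beta\|W'\|_2^2$. We claim that, uniformly in $W,W'$,

$$|x^\top Dx|\le(2\sqrt\chi+o(1))\sqrt{\mathcal E(x)}+o(n^{-1/3}). \tag{17}$$

First suppose $\mathcal E(x)\le e$, where $n^{-1/6}\le e=o(1)$. Use $\theta=\pm\sqrt{e/(\chi+\epsilon)}$ in (9), and then let $\epsilon\downarrow0$. Since $\epsilon_n=o(e)$,

$$|x^\top Dx|\le(2\sqrt\chi+o(1))\sqrt e. \tag{18}$$

This proves (17) when $\mathcal E(x)\ge n^{-1/6}$.

Otherwise write $x=x'+x''$ with $x'=\Pi_\eta x$, where $\eta\asymp n^{-1/20}$ is the largest scale in Lemma B.2.1. The pieces $(\Pi_s-\Pi_{s/2})x$ have norm at most $C\sqrt{\mathcal E/s}$. Also $D$ is a combination of the matrices in that lemma with bounded coefficient sum. Summing over dyadic scales gives

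$$|x'^\top Dx'|\le Cn^{1/100}\big(n^{-3/8}+\eta^{1/4}\sqrt{\mathcal E}\big)=o(n^{-1/3}+\sqrt{\mathcal E}).$$

Moreover $|x''|^2\le C\mathcal E/\eta=o(\sqrt{\mathcal E})$. If $\mathcal E=0$, then $x''=0$ and we are done.

To bound the cross term we amplify $x''$. Put $\omega=n^{-1/12}/\sqrt{\mathcal E}$ and $\widetilde x=x'+\omega x''$. Then $\mathcal E(\widetilde x)\le n^{-1/6}$ and $|\omega x''|^2\le Cn^{-7/60}=o(n^{-1/12})$. Applying (18) to $\widetilde x$ gives

$$2\omega|x'^\top Dx''|\le(2\sqrt\chi+o(1))\,n^{-1/12}.$$

Dividing by $\omega$ proves (17). In particular,

$$\delta(x)\le C\sqrt{\mathcal E(x)}+o(n^{-1/3}). \tag{19}$$

**Step 3: the lower bound.** Take leading singular vectors with $|a_p|^2=|b_p|^2=\nu_p$. They satisfy (16) by the proof of Lemma A.2.2, and $\mathcal E=0$. By (19), $q^\circ=o(n^{-2/3})$. Hence $\max f\ge\sum\nu_p^2-o(n^{-2/3})$.

**Step 4: the upper bound.** At a maximizer, choose a small constant $\epsilon$ and set

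$$W=-(1+\epsilon^2)u+\frac\epsilon\alpha\mathcal L^*v,\qquad W'=-(1+\epsilon^2)v+\frac\epsilon\beta\mathcal Lu.$$

We have $a^\top(\mathcal L^*v)a=\|v\|_2^2$ and $b^\top(\mathcal Lu)b=\|u\|_2^2$. With $s_0=\|u\|_2^2+\|v\|_2^2$, expansion gives

$$x^\top Dx-\chi=-(1+\epsilon^2)q^\circ+\epsilon\{s_0+2\langle u,\mathcal L^*v\rangle\}+O(\epsilon^2s_0).$$

By contraction the expression in braces is at least $\gamma s_0$. For small $\epsilon$ the right side is therefore at least $-(1+\epsilon^2)q^\circ$.

If $\delta=0$, then $q^\circ=0$. Otherwise $W/\delta$ and $W'/\delta$ are admissible. Then (17), (19) and $2\sqrt{\chi\mathcal E}\le\chi+\mathcal E$ give

$$-(1+\epsilon^2)q^\circ\le x^\top Dx-\chi\le(1+o(1))\mathcal E+o(n^{-2/3}).$$

Thus $-q^\circ\le\mathcal E+o(n^{-2/3})$, and (15) gives $\max f\le\sum\nu_p^2+o(n^{-2/3})$. Multiplying by $\sigma^2$ proves (5). □

## D Proofs of Theorems 3.1.2 and 3.1.3

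Whitening by the true covariance preserves the model class and changes $\mathrm{Dev}(P)$ by a constant. It turns the functional penalty into another nonnegative quadratic form in the grid values. We therefore take $\Sigma=I$.

Let $e_t=\mathrm{vec}\,E_t$, and let $y_t$ stack $\mathrm{vec}\,X_{t-1},\dots,\mathrm{vec}\,X_{t-L}$. Let $\bar z_t$ stack the $Q$ covariate lags, standardized to identity covariance, and let $G$ be its coefficient matrix. Write the population regression as $y_t=F\bar z_t+y_t^\perp$. Define

$$\Gamma=\mathrm{Cov}(y_t^\perp),\qquad S=T^{-1/2}\sum_te_ty_t^{\perp\top},\qquad S_z=T^{-1/2}\sum_te_t\bar z_t^\top.$$

Let $\Gamma^+=\Gamma+FF^\top$ and $S^+=S+S_zF^\top$ be the corresponding quantities for $y_t$.

In this appendix $\langle\cdot,\cdot\rangle$ is the unnormalized Frobenius inner product. For $\Delta=(\Delta_1,\dots,\Delta_L)$, put

$$\|\Delta\|_\Gamma^2=\mathrm{tr}(\Delta\Gamma\Delta^\top)=\mathrm{Var}\langle S,\Delta\rangle.$$

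We rearrange each block into an $m\times n$ matrix, so that $B\otimes A$ becomes $ab^\top$ with $a=\mathrm{vec}\,A$ and $b=\mathrm{vec}\,B$.

Let $\mathcal T$ be the product, over $p\le P_0$, of the tangent spaces to the rank-one matrices at $\Phi_p$. Let $\Pi_{\mathcal T}$ be the $\Gamma$-orthogonal projection on $\mathcal T$. For $\Delta$ supported on the superfluous lags, the efficient score $\bar S$ is defined by

$$\langle\bar S,\Delta\rangle=\langle S,\Delta-\Pi_{\mathcal T}\Delta\rangle.$$

Define $\bar S^+$ in the same way from $S^+,\Gamma^+$.

### D.1 The Information Matrix

**Lemma D.1.1.** *Gaussian families with the covariance of $\bar S$, or of $\bar S^+$, are regular, with constants depending only on Assumption 3.1.1.*

*Proof.* The recursion for $\Psi_h$ gives $\|\Phi_p\|_\pi\le C$. Given the covariates and the noise before time $t-L$, the vector $(e_{t-1},\dots,e_{t-L})$ is an affine function of $y_t$ with bounded linear part. Hence $\Gamma\succeq cI$.

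The noise contributes $\sum_h\Psi_h\Psi_{h+p-p'}^\top$ to the block $\Gamma_{pp'}$, and this has bounded $\pi$-norm. The covariates contribute sums $\sum_j\zeta_j\,\mathrm{vec}\,F_j$ to the blocks of $y_t^\perp$, where the $\zeta_j$ have bounded variance and $\sum\|F_j\|_*\le C$. Since

$$\|\mathrm{vec}F_i\,(\mathrm{vec}F_j)^\top\|_\pi\le\|F_i\|_*\|F_j\|_*,$$

we obtain $\|\Gamma_{pp'}\|_\pi\le C$. Regression on $\bar z_t$ removes all covariate terms involving $\Psi_h$ with $h\le Q-Q_0-L$. This justifies the remark after Theorem 3.1.2.

It follows that $\|\Delta-\Pi_{\mathcal T}\Delta\|_\Gamma\asymp\|\Delta\|_{\mathrm F}$ on the superfluous lags, which is (G1).

For (G2), note that

$$\mathrm{tr}\{(B\otimes A)(B_i\otimes A_i)(B'\otimes A')^\top\}=(a^\top R_ia')(b^\top C_ib'),$$

with $\|R_i\|=\|A_i\|$ and $\|C_i\|=\|B_i\|$. So $\|\Delta\|_\Gamma^2$ has the form (G2) when $\Delta=(a_pb_p^\top)$. It remains to treat $\|\Pi_{\mathcal T}\Delta\|_\Gamma^2$.

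Write tangent vectors as $\dot a_pb_p^{*\top}+a_p^*\dot b_p^\top$, where $a_p^*,b_p^*$ are the unit singular vectors of the rearranged $\Phi_p$ and $\dot b_p\perp b_p^*$. In the orthonormal coordinates $(\dot a,\dot b)$, the Gram matrix $\mathcal G$ of the $\Gamma$ inner product has eigenvalues in $[c,C]$. Its off-diagonal block has bounded nuclear norm, since each Kronecker term contributes a matrix of rank one. By the Schur complement formula, so does the off-diagonal block of $\mathcal G^{-1}$.

The $\Gamma$ inner products of $\Delta$ with the basis form a vector

$$\iota=\Big(\sum_i(b^\top u_i)R_i'a,\ \sum_i(a^\top v_i)C_i'b\Big),\qquad\sum_i\big(|u_i|\|R_i'\|+|v_i|\|C_i'\|\big)\le C.$$

Expand $\|\Pi_{\mathcal T}\Delta\|_\Gamma^2=\iota^\top\mathcal G^{-1}\iota$, using the singular value decomposition of the off-diagonal block. Every term is a quadratic form in $a$ times a quadratic form in $b$, and the products of their norms have bounded sum. This proves (G2). The proof for $\Gamma^+$ is identical. □

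### D.2 Expansion of the Deviance

We treat both regimes together. When $N$ is fixed, $o_P(N^2)$ means $o_P(1)$, and constants may depend on the grid.

For a candidate $(\Phi',G',\Sigma')$, put

$$I+\Theta=\Sigma'^{-1/2},\qquad \Delta=(I+\Theta)(\Phi'-\Phi),\qquad \Delta_z=(I+\Theta)(G'-G)+\Delta F,$$

$$r^2=T\big(\|\Theta\|_{\mathrm F}^2+\|\Delta\|_\Gamma^2+\|\Delta_z\|_{\mathrm F}^2\big).$$

The standardized residual is $e_t+\Theta e_t-\Delta y_t^\perp-\Delta_z\bar z_t$. Each block of $\Theta$ and $\Delta$ is a sum of two Kronecker products. Hence each coordinate of the residual minus $e_t$ is a linear functional of $(e_t,y_t,\bar z_t)$ whose coefficient on every frame has rank at most two.

This Gaussian process has bounded spectral density, and its covariance is bounded below. Apply the Hanson–Wright inequality with nets of size $e^{CN}$ for rank-one coefficients. The empirical second moments of all these functionals equal their expectations up to a uniform factor $1+O_P(\sqrt{N/T})$. Sum over coordinates and put $S_0=T^{-1/2}\sum(e_te_t^\top-I)$. The unpenalized objective, minus its value at the truth, then equals

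$$2T\{\mathrm{tr}\,\Theta-\log|I+\Theta|\}+2\sqrt T\{\langle S_0,\Theta\rangle-\langle S,\Delta\rangle-\langle S_z,\Delta_z\rangle\}+(1+o_P(1))r^2, \tag{20}$$

uniformly over all candidates.

*The scores.* Clearly $\|S_z\|_{\mathrm F}=O_P(N)$. For a Kronecker product $\Delta$ of unit Frobenius norm, $\langle S^+,\Delta\rangle$ is a martingale with conditionally Gaussian increments. Its predictable variation is bounded on the event just used. The exponential martingale inequality and a net of size $e^{CN^2}$ show that the rearranged blocks of $S^+$, and hence of $S$, have norm $O_P(N)$. The same bound holds for $S_0$ tested on symmetric Kronecker products, because Gaussian decoupling [Arcones and Giné, 1993] replaces one factor $e_t$ by an independent copy.

The first term of (20) is nonnegative. Therefore

$$(20)\ \ge\ r^2/2-O_P(N)\,r. \tag{21}$$

*Localization.* Let $P\ge P_0$ and consider candidates that do at least as well as the truth. In Theorem 3.1.3 the true penalty is $o(N^2)$, so (21) gives $r=O_P(N)$.

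For fixed $N$ the true penalty is $o(\sqrt T)$, which first gives consistency. The change in the penalty is then $o(r)$. Hence $r=O_P(1)$, and the penalty is constant up to $o_P(1)$.

In both cases $\|\Theta\|_{\mathrm F}^2=o_P(M)$. This implies $\|\Theta\|=o_P(1)$. Indeed, the eigenvalues of $I+\Theta$ form a rank-one $M\times N$ array. By averaging, some row and some column of the array are uniformly close to one, and they determine every other entry.

We may therefore drop the factor $I+\Theta$ from $\Delta$ and $\Delta_z$ at a cost of $o_P(N^2)$. The terms in $\Theta$ then separate, and their infimum does not depend on $P$.

Rescale $\Delta$ by $\sqrt T$. For $p\le P_0$, the set $\sqrt T(B\otimes A-\Phi_p)$ and its tangent space are within distance $O(N^2/(\sqrt T\|\Phi_p\|_{\mathrm F}))=o(N)$ of each other on balls of radius $O(N)$. The differences have bounded rank, so passing to the tangent space also costs $o_P(N^2)$.

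Let $\mathcal C_P$ be the product of $\mathcal T$, the rank-one cones at lags $P_0<p\le P$, and zero at later lags. Minimizing over $G'$ gives

$$\mathrm{Dev}(P)=\mathrm{const}-\sup_{\Delta\in\mathcal C_P}\big\{2\langle S,\Delta\rangle-\|\Delta\|_\Gamma^2-h(\Delta F)\big\}+o_P(N^2). \tag{22}$$

The constant is random but free of $P$. For fixed $N$ we can take $h=0$. In general, let $\Omega$ be the matrix of the penalty as a quadratic form in $\sqrt TG'$, and put $\mathcal W=\Omega(I+\Omega)^{-1}$. Then

$$h(J)=\langle J,\mathcal WJ\rangle-2\langle\mathcal W(S_z+\sqrt TG),J\rangle.$$

When $h=0$, maximizing first over $\mathcal T$ shows that the supremum in (22) equals

$$\Lambda_{\mathcal T}+\Lambda_{P-P_0}(\bar S),\qquad\Lambda_{\mathcal T}=S_{\mathcal T}^\top\mathcal G^{-1}S_{\mathcal T}. \tag{23}$$

Here $S_{\mathcal T}$ holds the coordinates of $S$ along $\mathcal T$, and $\Lambda_j(\bar S)$ is (4) for the first $j$ blocks of $\bar S$.

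### D.3 Proof of Theorem 3.1.2

For a fixed grid, the martingale central limit theorem gives $\bar S\Rightarrow Z$, a Gaussian family with the same covariance. Each $\Lambda_j$ is continuous in its argument. By (22) and (23), jointly in $j$,

$$\mathrm{LR}_{P_0+j}\Rightarrow\Lambda_j(Z)-\Lambda_{j-1}(Z).$$

Lemma D.1.1 and Theorem 3.3.2 apply to each initial segment of the family, with the same $\widetilde Z_p$. The difference is therefore $\|\widetilde Z_j\|^2+o_P(N^{2/3})$. Substituting $m=M^2$ and $n=N^2$ finishes the proof. □

### D.4 Proof of Theorem 3.1.3

**The non-Gaussian score.** Scale $\bar S$ as in Appendix A and form $H$ from it. We verify the hypotheses of Lemma A.2.2 by Lindeberg replacement; compare Chatterjee [2006].

Use a net of precision $1/\log n$ in Lemma A.2.1. The largest violation of (8) over this net is the top eigenvalue of a block-diagonal matrix $\mathcal M$, affine in $H$, whose dimension has logarithm $O(\log^4n)$. Each $\nu_p$ is also such an eigenvalue. With $b_0=\log^5n$, the function $b_0^{-1}\log\mathrm{tr}\,e^{b_0\mathcal M}$ approximates the eigenvalue within $o(1)$. By Duhamel's formula and Hölder's inequality, its composition with a fixed smooth test function has first three derivatives $O(b_0^2)$ with respect to the operator norm.

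Write $H=\sum_t\xi_t$ as a sum of martingale differences. Before projection and scaling, a rearranged summand is the Kronecker product of two Gaussian frames, each with operator norm of order $\sqrt N$ in every moment. The tangent correction is bounded by a constant times the largest block norm, since tangent vectors have rank at most two. Hence $\mathbb E\|\xi_t\|^3\le CT^{-3/2}$.

Replace the $\xi_t$, starting from $t=T$, by independent Gaussian matrices with the same covariance. These obey the same moment bound. At each step the first-order Taylor terms vanish, and the third-order terms cost $O(b_0^2T^{-3/2})$.

For the second-order terms, delete the preceding $l=C\log T$ increments from the point of expansion. This costs $O(lb_0^2T^{-3/2})$. Then truncate $y_t^\perp$ to its last $l$ noise and covariate innovations. By geometric decay and $T\ge N$, this costs $O(T^{-2})$ for large $C$. The increment is now independent of the point of expansion, so the second-order terms agree up to the same error.

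The total error is $O(b_0^2\log T/\sqrt T)=o(1)$. Thus (8), with some $\epsilon_n\to0$, and $\nu_p\to1$ carry over from the Gaussian case. The argument also applies to $\bar S^+$. By Lemma A.2.2,

$$\Lambda_j(\bar S)=j(M+N)^2+o_P(N^2),\qquad\Lambda_j(\bar S^+)=j(M+N)^2+o_P(N^2). \tag{24}$$

**The functional penalty.** We have $0\preceq\mathcal W\preceq I$ and $\mathcal W^2\preceq\Omega$. Hence $\|\mathcal W\sqrt TG\|_{\mathrm F}=o(N)$.

View the columns of $S_z$, $\mathcal WS_z$ and $\Delta F$ as $M\times N$ matrices. Given the covariates, the first two kinds are Gaussian with covariance $O_P(1)$, so their operator norms are $O_P(\sqrt N)$. For $\Delta\in\mathcal C_P$, the third kind has nuclear norm at most $C\|\Delta\|_{\mathrm F}$. The linear part of $h(\Delta F)$ and the difference $\langle S^+-S,\Delta\rangle$ are therefore $o_P(N)\|\Delta\|_{\mathrm F}$.

The quadratic part of $h(\Delta F)$ lies between $0$ and $\|\Delta F\|_{\mathrm F}^2$. Up to $o_P(N^2)$, the supremum in (22) thus lies between (23) and its analogue for $(S^+,\Gamma^+)$.

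Summing $\|\Delta F\|_{\mathrm F}^2$ over an orthonormal basis of $\mathcal T$ gives $\mathrm{tr}(\mathcal G^+-\mathcal G)\le CN$. Consequently

$$\mathbb E|S_{\mathcal T}^+-S_{\mathcal T}|^2\le CN,\qquad\mathbb E\,S_{\mathcal T}^\top\{\mathcal G^{-1}-(\mathcal G^+)^{-1}\}S_{\mathcal T}\le CN.$$

The last quadratic form is nonnegative and $|S_{\mathcal T}|=O_P(N)$, so $\Lambda_{\mathcal T}-\Lambda_{\mathcal T}^+=O_P(N^{3/2})$. With (24), this yields

$$\mathrm{Dev}(P_0)-\mathrm{Dev}(P_0+j)=j(M+N)^2+o_P(N^2).\qquad\square$$

## E Proof of Corollary 3.2.1

If $P<P_0$, every candidate in (20) has $\Delta_{P_0}=-(I+\Theta)\Phi_{P_0}$. Since

$$\|\Phi_{P_0}\|_{\mathrm F}\le\|\Delta_{P_0}\|_{\mathrm F}+\|\Phi_{P_0}\|\,\|\Theta\|_{\mathrm F},$$

we have $r^2\ge c\vartheta$. In both regimes $N^2$ and the true penalty are $o(\vartheta)$. By (21), $\mathrm{Dev}(P)-\mathrm{Dev}(P_0)\ge c\vartheta$ w.h.p. Conversely, evaluating (20) at the truth with its last lag deleted gives $\mathrm{Dev}(P_0-1)-\mathrm{Dev}(P_0)\le C\vartheta$ w.h.p.

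Thus underfitting is excluded when $\kappa=o(\vartheta)$, and $P_0-1$ is preferred to $P_0$ when $\vartheta=o(\kappa)$. Together with Theorem 3.1.3, this proves statements 1–3.

In the iterated limit AIC does not underfit. Apart from ties, which have limiting probability zero, it selects $P_0$ exactly when all partial sums of $\mathrm{LR}_p-\kappa$ over the superfluous lags are negative. Since $\kappa-(M+N)^2=(N-M)^2-2$, Theorem 3.1.2 gives the stated probability, whether the inner limit is read as a lim inf or a lim sup. The law $\mathrm{TW}_1$ has unbounded support, so this probability equals one only for $c_0=\infty$. As $\varsigma\asymp N^{2/3}$, the last assertion follows by passing to subsequences. □
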